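# Multiple projection Hybrid Monte Carlo without momentum refreshment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the multiple projection Hybrid Monte Carlo algorithm of Lelièvre, Stoltz and Zhang refreshes the momenta and picks at random one solution of a constraint equation. We show that the second source of randomness can replace the first. On submanifolds with an antipodal map, such as spheres, Stiefel manifolds or the product of any submanifold with a circle, and for a generic potential in the proposal, the unrefreshed algorithm with small timestep $\tau$ computes canonical averages to any fixed accuracy in $O(\tau^{-2})$ iterations. On an open set of nearby submanifolds, and for every potential, it is ergodic outside a set of exponentially small probability. On a torus of revolution with an analytic potential, rotational symmetry is the only obstruction.

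## 1 Introduction

Constrained problems in molecular dynamics and statistics lead to probability measures with density proportional to $e^{-\beta V}$ on a level set
$$\Sigma=\{x\in\mathbb R^d \mid \xi(x)=0\in\mathbb R^k\}.$$
Hybrid Monte Carlo (HMC) samples them by alternating two operations [3, 11, 17]. First, the momenta are multiplied by a parameter $\alpha$ and receive a Gaussian increment of variance $(1-\alpha^2)/\beta$. Second, a step of the RATTLE integrator is proposed and submitted to a Metropolis test. This step requires solving a nonlinear equation. Lelièvre, Stoltz and Zhang [18], building on [17, 22], showed how to choose at random among several of its solutions without biasing the invariant measure.

Proofs of ergodicity for HMC, such as [3, 7, 11], rely on the Gaussian refreshment, which disappears for $\alpha=1$. A single-valued symplectic integrator is not expected to be ergodic, since it nearly conserves energy and inherits the invariant tori of nearly integrable systems [10, Chapters IX–X]. Accordingly, the case $\alpha=1$ is set aside as deterministic in [18, Section 3.1], where it is reported to fail on a torus. With several projections, however, a random choice among finitely many states remains at each step. We therefore ask: *can the choice among the projections act as a thermostat by itself?*

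The answer is yes. Suppose that $\Sigma$ has a smooth involution exchanging the ends of chords which are normal to $\Sigma$ at both ends. Then a second solution of the RATTLE equations is, up to this involution, a consistent integrator for a different Hamiltonian. We deduce three results.

- For generic proposal potentials, the unrefreshed chain satisfies a Poincaré inequality on compact sets with a constant of order $\tau^{-2}$ (Theorem 1). This is the diffusive time scale of the fully refreshed algorithm.
- On an open set of nearby submanifolds, it has an ergodic component of probability at least $1-e^{-c/\tau^2}$, whatever the potential (Theorem 2).
- On the torus of [18], with an analytic proposal potential, it works for small $\tau$ if and only if this potential is not rotationally symmetric (Theorem 3).

To our knowledge, these are the first ergodicity results for a sampler based on RATTLE with a fixed timestep and no refreshment.

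The Nosé–Hoover thermostat, which uses no noise, can fail to be ergodic [14]. Ergodicity is known with degenerate noise [15], for the zigzag process without refreshment [2], and for splitting schemes with random time increments [1]. All three use continuously distributed random variables to produce transition densities. Our chain never leaves a countable set determined by its initial state, so this route is closed.

The closest works concern random conservative diffeomorphisms of closed manifolds: stable ergodicity in [6], and spectral gaps and ergodicity under expansion on average in [4, 5]. Hörmander's condition for maps close to the identity is used in [19]. Our maps are only partially defined, and we need estimates which are uniform as $\tau\to0$. We therefore prove a suitable criterion (Proposition 3). It borrows from [4] the control of high frequencies through the cotangent action, and from [8] the idea of excluding almost invariant functions by excluding invariant projective measures.

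**Outline of the work.** Section 2 presents the algorithm and the general results. Section 3 treats the torus. The proofs are gathered in Section 4.

**Notation and assumptions.** The mass matrix is the identity. As in [18], the potential $\overline V$ in the proposal may differ from $V$. The following holds throughout.

**Assumption 1.** The functions $\xi,V,\overline V$ are smooth, $\nabla\xi$ has rank $k$ on $\Sigma$, and $\Sigma$ is compact and connected, of dimension $m=d-k\ge1$.

We write $z=(x,p)\in Z=T^*\Sigma$, $K=|p|^2/2$, $H=K+V$ and $\overline H=K+\overline V$. The Liouville measure is $dz$, the target is $\mu\propto e^{-\beta H}dz$, and $\mathcal R(x,p)=(x,-p)$. The Hamiltonian vector field of $F$ is $X_F$, with local flow $e^{tX_F}$. We set $\operatorname{ad}_XY=[X,Y]$, so that $\operatorname{ad}^j_{X_G}X_F$ is, up to sign, the Hamiltonian field of $X_G^jF$.

A diffeomorphism $\rho$ of $\Sigma$ has the cotangent lift $\hat\rho(x,p)=(\rho(x),p\circ D\rho(x)^{-1})$. We denote by $S^*_zZ$ the sphere of rays in $T^*_zZ$. Local diffeomorphisms $g$ of $Z$ act on these spheres by $\eta\mapsto\eta\circ Dg^{-1}$. Limits and $o(\cdot)$ terms for smooth maps are understood with all derivatives, uniformly on compact sets.

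## 2 The unrefreshed algorithm on $T^*\Sigma$

### 2.1 Presentation of the algorithm

Let
$$S(x,y)=\frac{|x-y|^2}{2\tau}-\frac\tau2\big(\overline V(x)+\overline V(y)\big),\qquad x,y\in\Sigma. \tag{1}$$
Projecting the RATTLE equations onto the tangent spaces eliminates the Lagrange multipliers. A step from $(x,p)$ to $(y,p')$ is then a solution of
$$p=-d_xS(x,y),\qquad p'=d_yS(x,y). \tag{2}$$
Let $\mathcal F(z)$ be the set of states $\mathcal R(y,p')$ obtained from $z$ in this way. A solver returns a finite set $\Phi(z)\subset\mathcal F(z)$, whose elements have positive weights $\omega(\cdot\,|\,z)$ summing to one. Both are measurable and may depend on $\tau$. Algorithm 2 of [18] with $\alpha=1$ reads as follows.

**Algorithm 1.** Given $z_i=z$:

1. If $\Phi(z)\neq\emptyset$, draw $z'\in\Phi(z)$ with probability $\omega(z'|z)$.
2. If $z\in\Phi(z')$, accept with probability $\min\Big\{1,\dfrac{\omega(z|z')}{\omega(z'|z)}e^{-\beta(H(z')-H(z))}\Big\}$.
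3. Set $z_{i+1}=\mathcal Rz'$ upon acceptance, and $z_{i+1}=\mathcal Rz$ in all other cases.

By Sard's theorem and the area formula, the measure $\sum_{w\in\mathcal F(z)}\delta_w(dz')\,dz$ is the image of $|\det d_xd_yS|\,dx\,dy$. It is thus symmetric in $(z,z')$, and the algorithm preserves $\mu$, as in [18]. Expectations below are taken with $z_0\sim\mu$, and we set
$$\mathcal D_\tau(f)=\tfrac12\,\mathbb E\,|f(z_1)-f(z_0)|^2 .$$

A set $E$ is *invariant* if $\mathcal D_\tau(\mathbf 1_E)=0$. It is an *ergodic component* if moreover $\mu(E)>0$ and its invariant subsets have measure $0$ or $\mu(E)$. By Birkhoff's theorem, for $\varphi\in L^1(\mu)$ and almost every initial state in such a set, the time average of $\varphi$ converges almost surely to $\mu(\varphi\,|\,E)$.

**Definition 1.** The algorithm *thermalizes* if there is an open set $\mathcal O\subset Z$ of full measure with the following property. For every compact $B\subset\mathcal O$ there are $C,\tau_0>0$ such that
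$$\inf_{c\in\mathbb R}\int_B|f-c|^2\,d\mu\le\frac{C}{\tau^2}\,\mathcal D_\tau(f)\qquad\text{for all }\tau\le\tau_0,\ f\in L^2(\mu). \tag{3}$$

**Proposition 1.** *Suppose that the algorithm thermalizes. Then it has ergodic components $E_\tau$ with $\mu(E_\tau)\to1$ as $\tau\to0$. Moreover, for every $\varepsilon>0$ there are $C,\tau_0>0$ such that, for $\tau\le\tau_0$, $N\ge1$ and bounded measurable $\varphi$,*
$$\Big(\mathbb E\Big|\frac1N\sum_{i=0}^{N-1}\varphi(z_i)-\mu(\varphi)\Big|^2\Big)^{1/2}\le\Big(\varepsilon+\frac{C}{\tau\sqrt N}\Big)\|\varphi\|_\infty .$$

If the initial law is at most $L\mu$, the same bound holds with an extra factor $\sqrt L$.

### 2.2 Construction of the two branches

**Definition 2.** An *antipodal map* is a smooth involution $\sigma$ of $\Sigma$ without fixed points such that, for every $x$, the chord $\sigma(x)-x$ is orthogonal to $T_x\Sigma$ and the orthogonal projection $T_{\sigma(x)}\Sigma\to T_x\Sigma$ is invertible.

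In the terminology of [18], $\sigma(x)$ is a second, non-tangential projection of the zero move at $x$.

**Example 1.**

(a) If $\Sigma=-\Sigma$ lies in a sphere centered at the origin, take $\sigma(x)=-x$. This covers spheres and the connected Stiefel manifolds.

(b) On the boundary of a thin tube around a closed submanifold of codimension at least two, take the opposite point in each normal sphere.

(c) If $\Sigma_1$ has an antipodal map $\sigma_1$ and $\Sigma_0$ is arbitrary, then $\mathrm{id}\times\sigma_1$ is an antipodal map of $\Sigma_0\times\Sigma_1$.

To allow for deformations of $\Sigma$, we consider in place of (1) sequences
$$S_n(x,y)=\frac{|x-y|^2}{2h_n}-h_nU_n(x,y),\qquad h_n\to0^+,\quad U_n\to U, \tag{4}$$
with $U_n$ smooth and symmetric. The case (1) corresponds to $h_n=\tau_n$ and $U_n=\frac12(\overline V(x)+\overline V(y))$.

**Proposition 2.** *Let $\rho$ be the identity or an antipodal map. The bilinear form $b_x(a,a')=a\cdot D\rho(x)a'$ on $T_x\Sigma$ is symmetric and nondegenerate. Set*
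$$K_\rho=\tfrac12b_x^{-1}(p,p),\qquad H_\rho=K_\rho+U(x,\rho(x)).$$
*There is $\delta>0$, depending only on $\Sigma$ and $\rho$, with the following property. On any bounded set of states $z$, and for large $n$, equations (2) with $S=S_n$ have exactly one solution $T^\rho_n(z)=(y,p')$ with $|y-\rho(x)|<\delta$. The map $T_n^\rho$ is a symplectic embedding, and, in charts,*
$$T_n^\rho=\hat\rho\circ\big(\mathrm{id}+h_nX_{H_\rho}+o(h_n)\big). \tag{5}$$

In the case (1) we denote these two branches by $T_\tau^{\mathrm{id}}$ and $T_\tau^\sigma$.

**Assumption 2.** There is $\omega_0>0$ such that, for every bounded set $B$, all sufficiently small $\tau$ and almost every $z\in B$, the states $\mathcal RT_\tau^{\mathrm{id}}(z)$ and $\mathcal RT_\tau^\sigma(z)$ belong to $\Phi(z)$ and have weights at least $\omega_0$.

By Bézout's bound, this holds if $\xi$ is polynomial, all solutions are found, and the weights are uniform. It also holds if only these two solutions are computed and a fair coin decides between them.

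Let $\mathcal H$ be the set of integer linear combinations of
$$H_{\mathrm{id}},\qquad H_{\mathrm{id}}\circ\hat\sigma,\qquad 2H_\sigma,$$
and let $\mathcal G$ be the set of finite compositions of the local flows $e^{tX_F}$ with $F\in\mathcal H$. By the orbit theorem [20], each orbit of $\mathcal G$ is a connected immersed submanifold whose tangent spaces are spanned by the fields $g_*X_F$, for $g\in\mathcal G$ and $F\in\mathcal H$. In particular, they contain all brackets of the $X_F$. An orbit of dimension $2m$ is called *open*.

An *invariant family* on an open orbit $\mathcal O$ is a weakly continuous family of probability measures $\mathfrak m_z$ on $S_z^*Z$, for $z\in\mathcal O$, such that $g_*\mathfrak m_z=\mathfrak m_{g(z)}$ for all $g\in\mathcal G$.

**Proposition 3.** *Let $\mathcal O$ be an open orbit with no invariant family. Suppose that $f_n\in L^2_{\rm loc}(Z)$ satisfy*
$$\|f_n\circ T_n^\rho-f_n\|_{L^2(B')}=o(h_n) \tag{6}$$
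*for $\rho\in\{\mathrm{id},\sigma\}$ and every bounded $B'\subset Z$. Then $\inf_c\|f_n-c\|_{L^2(B)}\to0$ for every compact $B\subset\mathcal O$.*

Transitivity of the limiting flows would not suffice in a statement of this kind. The translations by $1/n$ along the axes of $\mathbb R^2/\mathbb Z^2$ approximate transitive flows, yet they have rapidly oscillating invariant functions. The absence of an invariant family excludes such oscillations.

### 2.3 Ergodicity of the algorithm

**Theorem 1.** *Suppose that $\Sigma$ has an antipodal map, and let $V_0$ be smooth. For Lebesgue-almost every polynomial $P$ on $\mathbb R^d$ of degree at most $8m+3$, Algorithm 1 with $\overline V=V_0+P$ thermalizes, with $\mathcal O=Z$. This holds for every $V$, every $\beta$ and every solver satisfying Assumption 2.*

One may take $V_0=V$ and $P$ arbitrarily small. The target is unchanged. By Example 1(c), *any* connected compact level set $\Sigma_0$ can be sampled in this way after adding a circle. One runs the algorithm on $\Sigma_0\times S^1$, uses the usual projection on $\Sigma_0$, and tosses a coin between the two roots of the quadratic equation for the circle.

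The next result requires no condition on the potential, and it is stable under perturbation of the submanifold.

**Theorem 2.** *Suppose that $\Sigma$ has an antipodal map. There is a $C^\infty$-open set of embeddings $\iota:\Sigma\to\mathbb R^d$, whose closure contains the inclusion, such that for each of them there is $c>0$ with the following property. Run Algorithm 1 on $\iota(\Sigma)$ with any $V,\overline V,\beta$, any positive weights, and $\Phi=\mathcal F$ almost everywhere. Then, for all sufficiently small $\tau$, the set $\{|p|\le c/\tau\}$ is contained, up to a null set, in one ergodic component $E_\tau$. In particular $\mu(E_\tau)\ge1-e^{-c'/\tau^2}$ for some $c'>0$ and all small $\tau$.*

The following proposition shows in which respects these statements are sharp. The number $\delta$ is the one in Proposition 2.

**Proposition 4.**

1. *There is $C>0$ such that, for $\tau\le1$, every ergodic component has measure at most $1-e^{-C/\tau^2}$.*
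2. *If the solver only returns positions within distance $\delta$ of $x$ or $\sigma(x)$, and $\mu(B)>0$, the constant in (3) cannot be $o(\tau^{-2})$.*
3. *The algorithm does not thermalize if the solver only returns positions within distance $\delta$ of $x$. Nor does it thermalize, for any solver, if $m\ge3$ and all critical points of $|x-y|^2$ off the diagonal of $\Sigma\times\Sigma$ are nondegenerate.*

**Remark 1.** By the last item, the rate in Theorem 1 needs a geometric hypothesis, and no rate is claimed in Theorem 2. Our constants come from compactness arguments and are not explicit. We do not know whether Theorem 2 extends to generic submanifolds far from those with an antipodal map.

## 3 Example: the torus in three-dimensional space

For $0<r<R$, consider the torus
$$x=\big((R+r\cos\phi)\cos\theta,\ (R+r\cos\phi)\sin\theta,\ r\sin\phi\big).$$
It has the antipodal map $\sigma(\phi,\theta)=(\phi+\pi,\theta)$. It is a quartic surface, so Assumption 2 holds with $\omega_0=1/4$ when all roots are used with uniform weights.

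**Theorem 3.** *Let $\overline V$ be real analytic on the torus, and let Assumption 2 hold.*

1. *If $\partial_\theta\overline V\equiv0$, Algorithm 1 has no ergodic component, for any $\tau$.*
2. *Otherwise, it thermalizes.*

The failure reported in [18] for $\alpha=1$ concerns the uniform law, and the choice $\overline V=V=0$ falls under the first item. The bimodal potential of that paper,
$$V(x)=(x_1-x_2)^2+5\Big(\frac{x_1^2+x_2^2}{(R+r)^2}-1\Big)^2,$$
falls under the second when $\overline V=V$. This conclusion concerns small timesteps, and says nothing about the value $\tau=0.8$ used there.

## 4 Proofs of the results presented in Sections 2 and 3

### 4.1 Proofs of the results of Sections 2.1 and 2.2

**Proof of Proposition 1.** Fix a compact $B\subset\mathcal O$ with $\mu(B)>1/2$. By (3), for small $\tau$, every invariant set contains $B$ or is disjoint from it, up to null sets. An invariant set of minimal measure containing $B$ is therefore an ergodic component. Since $\mu(B)$ can be taken arbitrarily close to $1$, the first claim follows.

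Let $\varphi_1=(\varphi-\mu(\varphi|B))\mathbf 1_B$. The function $\varphi-\mu(\varphi)-\varphi_1$ has $L^2(\mu)$ norm at most $2\|\varphi\|_\infty\,\mu(Z\setminus B)^{1/2}$. This is at most $\varepsilon\|\varphi\|_\infty$ for a suitable $B$. By (3),
$$\langle\varphi_1,f\rangle_\mu^2\le\Gamma\,\mathcal D_\tau(f),\qquad\Gamma=4C\tau^{-2}\|\varphi\|^2_\infty .$$

We now use the resolvent argument of [13]. Let $Q$ be the transition operator, and solve $(1+1/N)u-Qu=\varphi_1$. Then $\|u\|^2/N+\mathcal D_\tau(u)=\langle\varphi_1,u\rangle_\mu\le\sqrt{\Gamma\mathcal D_\tau(u)}$, so both terms on the left are at most $\Gamma$. We have
$$\sum_{i<N}\varphi_1(z_i)=\sum_{i<N}\big(u(z_{i+1})-Qu(z_i)\big)+u(z_0)-u(z_N)+\frac1N\sum_{i<N}u(z_i).$$
The first sum on the right is a martingale whose increments have variance at most $2\mathcal D_\tau(u)$. The whole expression thus has $L^2$ norm at most $(\sqrt2+3)\sqrt{N\Gamma}$. ∎

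**Proof of Proposition 2.** Write $h=h_n$ and $\Lambda(x,x')=\frac12|x-\rho(x')|^2$. The differential of $\Lambda$ vanishes on the diagonal, so $\Lambda$ equals a constant $\Lambda_0$ there. Differentiating $\partial_{x'}\Lambda(x,x)=0$ gives $\partial^2_{x'}\Lambda=-\partial_x\partial_{x'}\Lambda=b_x$ on the diagonal. Hence $b_x$ is symmetric. It is nondegenerate by Definition 2.

Let $\pi_x$ be the orthogonal projection onto $T_x\Sigma$. After multiplication by $h$, the first equation in (2) is a $C^1$-small perturbation of $\pi_x(y-x)=0$. The solution $y=\rho(x)$ of this equation is nondegenerate. The implicit function theorem and compactness give existence and uniqueness within a fixed distance $\delta$.

In a chart, put $y=\rho(x')$ and $x'=x+hu$. Then $S_n=\Lambda_0/h+hL_n(x,u)$, and Taylor's formula gives
$$L_n\to L=\tfrac12b_x(u,u)-U(x,\rho(x)).$$
Writing $(y,p')=\hat\rho(x',\tilde p)$, equations (2) become
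$$p=\partial_uL_n-h\,\partial_xL_n,\qquad\tilde p=p+h\,\partial_xL_n .$$
The first has a solution $u=u_n(x,p)\to b_x^{-1}p=\partial_pH_\rho$, and at this limit $\partial_xL=-\partial_xH_\rho$. This proves (5), which implies injectivity on bounded sets. The map is symplectic because $p'dy-p\,dx=dS_n$. ∎

**Proof of Proposition 3.** We may enlarge $B$ so that it has nonempty interior. If the conclusion fails, we can extract a subsequence and normalize so that $\int_Bf_n\,dz=0$ and $\int_Bf_n^2\,dz=1$, with (6) still valid.

*Step 1: approximate invariance under $\mathcal G$.* We have $H_\sigma\circ\hat\sigma=H_\sigma$, since $\sigma$ is an involution and $b$ and $U$ are symmetric. By (5), the maps
$$T_n^{\mathrm{id}},\qquad (T_n^\sigma)^{-1}T_n^{\mathrm{id}}T_n^\sigma,\qquad (T_n^\sigma)^2$$
are therefore of the form $\mathrm{id}+h_nX_F+o(h_n)$, with $F=H_{\mathrm{id}}$, $H_{\mathrm{id}}\circ\hat\sigma$ and $2H_\sigma$ respectively. Products and inverses give every $F\in\mathcal H$. The $\lfloor t/h_n\rfloor$-th iterate of such a map converges to $e^{tX_F}$. This is the convergence theorem for one-step methods, applied to the equation and to its variational equations.

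Let $g\in\mathcal G$, and let $\mathcal W$ be open and relatively compact in its domain. We obtain maps $g_n\to g$ on $\mathcal W$ which are products of $O(1/h_n)$ factors $(T_n^\rho)^{\pm1}$. All partial products are injective, preserve $dz$, and take values in a fixed bounded set. Summing (6) over the factors gives
$$\|f_n\circ g_n-f_n\|_{L^2(\mathcal W)}\to0. \tag{7}$$

*Step 2: weak convergence to zero.* Every point of $\mathcal O$ has a neighborhood whose closure is sent into the interior of $B$ by some $g\in\mathcal G$. By (7), $(f_n)$ is bounded in $L^2_{\rm loc}(\mathcal O)$, and we may assume that it converges weakly to some $f$. For $\psi\in C_c(\mathcal W\cap\mathcal O)$, (7) gives
$$\int f_n\psi\,dz=\int f_n\,(\psi\circ g_n^{-1})\,dz+o(1),$$
so $f\circ g=f$. Thus $f$ is invariant under the flows of the fields $g_*X_F$, which span the tangent spaces of $\mathcal O$. It is therefore constant, and it is zero since $\int_Bf\,dz=0$.

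*Step 3: the defect measure.* We use the following theorem of Gérard and Tartar [9, 21]. If $f_n$ tends weakly to zero in $L^2_{\rm loc}(\mathcal O)$, then along a subsequence there is a nonnegative Radon measure $\mathfrak m$ on $S^*\mathcal O$ such that
$$\langle Af_n,f_n\rangle\to\int a_0\,d\mathfrak m$$
for every classical pseudodifferential operator $A$ of order zero with compactly supported kernel and principal symbol $a_0$. Taking for $A$ the multiplication by a nonnegative cutoff equal to one on $B$ shows that $\mathfrak m\ne0$.

We claim that $\mathfrak m$ is invariant under each $g\in\mathcal G$. By a partition of unity, it suffices to test with operators localized in a small Darboux ball in $g(\mathcal W)\cap\mathcal O$. Such an operator has a kernel
$$A(z,z')=(2\pi)^{-2m}\int e^{i(z-z')\cdot\eta}\,a(z,z',\eta)\,d\eta .$$
Put $l_n=g\circ g_n^{-1}\to\mathrm{id}$, and let $A_n$ have kernel $A(l_nz,l_nz')$. By (7) and preservation of volume,
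$$\langle A(f_n\circ g^{-1}),f_n\circ g^{-1}\rangle=\langle A_nf_n,f_n\rangle+o(1).$$
The left side tends to $\int a_0\,d(g_*\mathfrak m)$, by the transformation rule for principal symbols.

For the right side we use Kuranishi's change of variables [12, Section 18.1]. Write $l_nz-l_nz'=M_n(z,z')(z-z')$, with smooth matrices $M_n\to I$. Then $A_n$ has the amplitude
$$a(l_nz,l_nz',M_n^{-T}\eta)\,|\det M_n|^{-1},$$
which converges to $a$ in every seminorm of $S^0_{1,0}$. The $L^2$ operator norm is bounded by finitely many of these seminorms, so $\|A_n-A\|\to0$. The right side thus tends to $\int a_0\,d\mathfrak m$, which proves the claim.

*Step 4: conclusion.* By Lemma 1 below, $\mathfrak m$ yields an invariant family. This is a contradiction. ∎

**Lemma 1.** *If $\mathcal O$ is an open orbit and $S^*\mathcal O$ carries a nonzero $\mathcal G$-invariant Radon measure $\mathfrak m\ge0$, then $\mathcal O$ has an invariant family.*

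**Proof.** Fix $z_*\in\mathcal O$, and choose fields $Y_1,\dots,Y_{2m}$ of the form $g_*X_F$ which are independent at $z_*$. For small $t\in\mathbb R^{2m}$, the map $g_t=e^{t_1Y_1}\cdots e^{t_{2m}Y_{2m}}$ belongs to $\mathcal G$. For $z,z'$ near $z_*$, the equation $g_t(z')=z$ has a unique small solution $t=t(z',z)$, which is smooth.

Average the identity $\mathfrak m=(g_t)_*\mathfrak m$ against a smooth probability density $\kappa(t)$ with small support, and change variables from $t$ to $z$. Near $z_*$ this gives $\mathfrak m=\int\mathfrak m_z\,dz$, where
$$\mathfrak m_z(\psi)=\int\kappa(t(z',z))\,|\det\partial_zt(z',z)|\;\psi\big(g_{t(z',z)}\cdot(z',\eta)\big)\,\mathfrak m(dz'\,d\eta).$$
This expression is continuous in $z$ for continuous $\psi$.

A continuous disintegration with respect to $dz$ is unique, so these local families agree on overlaps. Since $\mathcal G$ preserves $dz$, uniqueness also gives $g_*\mathfrak m_z=\mathfrak m_{g(z)}$ for every $z$. The mass of $\mathfrak m_z$ is therefore a positive constant, by which we divide. ∎

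### 4.2 Proofs of the results of Section 2.3

We need two lemmas. The first is a transversality argument of the kind used for generic observability [16].

**Lemma 2.** *Let $G_a=K+V_a(x)$ and $F_a=F_0(x,p)+W_a(x)$ be smooth, where $V_a,W_a$ depend affinely on $a$ in a finite-dimensional vector space. Suppose that, at each $x$, one can change the $(4m+1)$-jet of $W_a$ arbitrarily by varying $a$, without changing that of $V_a$. Then, for almost every $a$, the vectors $\operatorname{ad}^j_{X_{G_a}}X_{F_a}$, $1\le j\le4m$, span $T_zZ$ at every $z$ with $p\ne0$.*

**Proof.** For $p\neq0$ and a vector $\zeta\in T_zZ$ of unit length in an auxiliary metric, set
$$\Psi(a,z,\zeta)=\big(d(X_{G_a}^jF_a)(z)\,\zeta\big)_{1\le j\le4m}.$$
It suffices to show that $\Psi$ is a submersion. Indeed, $(z,\zeta)$ ranges over a manifold of dimension $4m-1$, so $\Psi^{-1}(0)$ then projects to a null set of parameters.

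The value of $\Psi$ depends on $V_a,W_a$ only through their $(4m+1)$-jets at $x$. Let $x(t)$ be the position along the flow of $G_a$ from $z$, and let $J(t)$ be its variation in the direction $\zeta$. Adding a function $W$ to $W_a$ adds to $\Psi$ the derivatives of orders $1,\dots,4m$ at $t=0$ of $dW(x(t))J(t)$.

Since $p\ne0$, we can choose coordinates with $x(t)=(t,0,\dots,0)$. Since $\zeta\ne0$, the vectors $J(0)$ and $\dot J(0)$ are not both zero. Hence some component $J_i$ vanishes to order at most one. Given a smooth function $\gamma$, take $W=\int_0^{x_1}\gamma$ if $i=1$, and $W=x_i\gamma(x_1)$ otherwise. Then $dW(x(t))J(t)=\gamma(t)J_i(t)$, whose derivatives of orders $1,\dots,4m$ can be prescribed arbitrarily. ∎

**Lemma 3.** *Let $\Theta,F\in\mathcal H$. Suppose that $\Theta$ is a quadratic form in $p$ and that its flow has a proper first integral. If $X_\Theta$ and the fields $\operatorname{ad}^j_{X_\Theta}X_F$, $j\ge1$, span $T_zZ$ at some $z$, then the orbit of $z$ is open and has no invariant family.*

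**Proof.** The orbit $\mathcal O$ is open by the orbit theorem. Suppose that it has an invariant family.

Let $\mathsf E=p\cdot\partial_p$. Multiplying the momenta by a constant rescales time for the flow of $\Theta$. Differentiating this property gives $De^{tX_\Theta}\,\mathsf E=\mathsf E+tX_\Theta$. A covector $\eta_t$ transported by the flow thus satisfies
$$\eta_t(X_\Theta)=\eta_0(X_\Theta),\qquad\eta_t(\mathsf E)=\eta_0(\mathsf E)-t\,\eta_0(X_\Theta).$$
On the invariant set $\{\eta(X_\Theta)\ne0\}\subset S^*\mathcal O$, the function $\eta(\mathsf E)/\eta(X_\Theta)$ therefore decreases at unit speed.

The measure $\int\mathfrak m_z\,dz$ is finite and invariant over each bounded range of the first integral. By Poincaré recurrence, it gives no mass to $\{\eta(X_\Theta)\ne0\}$. By continuity, $\operatorname{supp}\mathfrak m_z$ annihilates $X_\Theta(z)$ for every $z\in\mathcal O$, and by invariance it annihilates $g_*X_\Theta(z)$ for every $g\in\mathcal G$.

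Take $g=e^{tX_\Theta}e^{sX_F}$, and differentiate at zero, once in $s$ and $j-1$ times in $t$. We find that the support annihilates $\operatorname{ad}^j_{X_\Theta}X_F$ for all $j\ge1$. It is thus empty at the given point, a contradiction. ∎

Polynomials of degree at most $8m+3$ realize arbitrary $(4m+1)$-jets at two distinct points of $\mathbb R^d$. To see this, multiply polynomials of degree $4m+1$ by $\ell^{4m+2}$, where $\ell$ is affine and vanishes at exactly one of the two points.

**Proof of Theorem 1.** Here $H_{\mathrm{id}}=\overline H$ and $H_{\mathrm{id}}\circ\hat\sigma=K\circ\hat\sigma+\overline V\circ\sigma$. The jets of $\overline V$ at $x$ and $\sigma(x)$ can be varied independently through $P$. Hence almost every $P$ has the following properties:

(i) every state with $p\ne0$ has an open orbit;

(ii) $d\overline V$ never vanishes at both $x$ and $\sigma(x)$;

(iii) at each critical point of $\overline V|_\Sigma$, the Hessian has simple nonzero eigenvalues.

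Property (i) is Lemma 2 with $G_a=\overline H$ and $F_a=\overline H\circ\hat\sigma$. The failure of (ii) or (iii) at a given $x$ has codimension at least $m+1$, while $x$ varies in dimension $m$.

By (ii), each state $(x,0)$ is moved off the zero section by one of these two flows. All orbits are thus open. Since $Z$ is connected, it is a single orbit.

Suppose that $Z$ has an invariant family. Let $x_+$ and $x_-$ be a maximum and a minimum of $\overline V$ on $\Sigma$. The states $z_\pm=(x_\pm,0)$ are fixed by the flow of $\overline H$, so $\mathfrak m_{z_\pm}$ is invariant under the linearized flow.

At $z_+$, the linearization has $2m$ distinct real eigenvalues by (iii). Every ray converges to an eigendirection, so $\mathfrak m_{z_+}$ has finite support. At $z_-$, it has no real eigenvalue, so no ray is fixed. An atom of a finite measure invariant under a flow must be a fixed point, so $\mathfrak m_{z_-}$ has no atom. But some $g\in\mathcal G$ maps one measure to the other. This is a contradiction.

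It remains to deduce (3) from Proposition 3. If $z'=\mathcal RT^\rho_\tau(z)$, then $z=\mathcal RT^\rho_\tau(z')$, by symmetry of $S$ and uniqueness in Proposition 2. By Assumption 2, for almost every $z$ in a bounded set $B'$, the chain moves to $T^\rho_\tau(z)$ with a probability bounded below uniformly for small $\tau$. Therefore
$$\|f\circ T^\rho_\tau-f\|^2_{L^2(B')}\le C_{B'}\,\mathcal D_\tau(f).$$
If (3) failed for some $B$, there would be $\tau_n\to0$ and $f_n$ with $\inf_c\int_B|f_n-c|^2d\mu=1$ and $\mathcal D_{\tau_n}(f_n)=o(\tau_n^2)$. These functions satisfy (6), contradicting Proposition 3. ∎

**Proof of Theorem 2.**

*Step 1: choice of the deformation.* Let $w=P+P\circ\sigma$, with $\deg P\le8m+3$. For almost every $P$, $w$ is a Morse function by parametric transversality, and the conclusion of Lemma 2 holds for $G_a=K$ and $F_a=K_\sigma+w$. Fix such a $w$ and set
$$Y(x)=\frac{w(x)\,(\sigma(x)-x)}{2|\sigma(x)-x|^2}.$$

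Consider embeddings $\iota=\mathrm{id}+h^2\widetilde Y$, and put $W=(\tau/h)^2\,\overline V\circ\iota$. We identify $T^*\iota(\Sigma)$ with $Z$ using the momentum $(\tau/h)\,\iota^*p$. Multiplying (1) by $\tau/h$ shows that RATTLE on $\iota(\Sigma)$ is generated by $|x-y|^2/(2h)-h\widetilde U$, where
$$\widetilde U=-(x-y)\cdot\big(\widetilde Y(x)-\widetilde Y(y)\big)-\frac{h^2}2\big|\widetilde Y(x)-\widetilde Y(y)\big|^2+\frac{W(x)+W(y)}2 .$$

We claim that there are $h_0>0$ and open $C^\infty$ neighborhoods $\mathcal Y$ of $Y$ and $\mathcal V$ of $0$ with the following property. If $h<h_0$, $\widetilde Y\in\mathcal Y$ and $W\in\mathcal V$, then every indicator function which is almost everywhere invariant under all branches of RATTLE is almost everywhere constant on $\{|p|\le1\}\subset Z$.

The claim implies the theorem. After shrinking $h_0$ and $\mathcal Y$, the set $\bigcup_{0<h<h_0}(\mathrm{id}+h^2\mathcal Y)$ is an open set of embeddings with $\|D\iota\|\le2$. For a fixed $\iota$ in it, we have $W\in\mathcal V$ when $\tau$ is small. Invariant sets of the chain are invariant under all branches, because each branch is taken with positive probability almost everywhere. We conclude as in Proposition 1, with $c=h/2$.

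*Step 2: away from the fixed points.* Suppose that the claim fails along a sequence with $h_n\to0$, $\widetilde Y_n\to Y$ and $W_n\to0$, for sets $E_n$. We are in the setting (4), with $U(x,x)=0$ and $U(x,\sigma(x))=w(x)$. Thus $H_{\mathrm{id}}=K$ and $H_\sigma=K_\sigma+w$.

Let $z^1,\dots,z^s$ be the states $(x,0)$ with $dw(x)=0$. They are fixed by $\mathcal G$. Every other state either has $p\ne0$ or is moved off the zero section by the flow of $H_\sigma$, so its orbit is open. The connected set $\mathcal O=Z\setminus\{z^1,\dots,z^s\}$ is therefore a single orbit. By Lemma 3 with $\Theta=K$ and $F=2H_\sigma$, it has no invariant family.

Proposition 3 applies to $\lambda_n\mathbf 1_{E_n}$ for arbitrary constants $\lambda_n$. Hence, on each compact subset of $\mathcal O$, the function $\mathbf 1_{E_n}$ is almost everywhere constant for large $n$.

*Step 3: escape from the fixed points.* Fix $z^i$, and use normal coordinates at its position. The linearized flow of $K$ is $A_t=\left(\begin{smallmatrix}I&tI\\0&I\end{smallmatrix}\right)$. The linearized flow $C_u$ of $H_\sigma$ has lower left block $C_{21}=-uD^2w+O(u^2)$. For a fixed small $u>0$,
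$$\operatorname{tr}\big((A_tC_u)^2\big)=t^2\operatorname{tr}(C_{21}^2)+O(t)\to+\infty\qquad(t\to+\infty).$$
So some $g\in\mathcal G$ has a derivative $L=Dg(z^i)$ with an eigenvalue of modulus greater than one.

Split vectors as $\zeta=\zeta^++\zeta^0$, according to whether the eigenvalues have modulus greater than one or not. Choose $\epsilon>0$ and norms such that
$$|L\zeta^+|\ge(1+4\epsilon)|\zeta^+|,\qquad|L\zeta^0|\le(1+\epsilon)|\zeta^0|,\qquad|\zeta|=\max(|\zeta^+|,|\zeta^0|).$$
Let $g_n\to g$ be products of branches, as in the proof of Proposition 3. On a small open ball $B_i$ around $z^i$, we have $\|Dg_n-L\|\le\epsilon$ for large $n$.

If the difference $\zeta$ of two points of $B_i$ satisfies $|\zeta^+|\ge|\zeta^0|$, so does the difference of their images, and $|\zeta^+|$ grows by a factor of at least $1+3\epsilon$. The set of points whose forward orbit under $g_n$ stays in $B_i$ therefore meets each line parallel to a fixed vector $\zeta^+\neq0$ at most once. It is null by Fubini's theorem.

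If the balls are small enough, almost every point of $B_i$ is thus carried by an iterate of $g_n$ into the compact set $\{|p|\le1\}\setminus\bigcup_jB_j\subset\mathcal O$. Together with Step 2, this shows that $\mathbf 1_{E_n}$ is almost everywhere constant on $\{|p|\le1\}$ for large $n$, a contradiction. ∎

**Proof of Proposition 4.** For the first item, (2) has no solution when $|p|>C_0/\tau$, where $C_0=\operatorname{diam}\Sigma+\max_\Sigma|\nabla\overline V|$. From such a state the chain alternates between $z$ and $\mathcal Rz$, so $|p|$ is conserved. An ergodic component therefore misses this set, whose probability is at least $e^{-C/\tau^2}$.

For the second item, take $f$ smooth, compactly supported, invariant under $\hat\sigma$ and $\mathcal R$, and not almost everywhere constant on $B$. Rejections do not change $f$. An accepted move with one end in the support of $f$ changes it by $O(\tau)$, by (5) applied from that end. Hence $\mathcal D_\tau(f)=O(\tau^2)$.

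For the third item, let $f$ be a nonconstant, smooth, compactly supported function of $\overline H$. By (5), moves with $|y-x|<\delta$ change $f$ by $o(\tau)$. In the first case this gives $\mathcal D_\tau(f)=o(\tau^2)$, contradicting (3).

In the second case, both $z_0$ and $z_1$ have momenta at most $\tau^{-1/4}$, except with probability $o(\tau^2)$. For an accepted move with such momenta, (2) shows that the gradient of $|x-y|^2$ is $O(\tau^{3/4})$. If $|y-x|\ge\delta$, then $(x,y)$ is within $O(\tau^{3/4})$ of one of finitely many nondegenerate critical points. This event has probability $O(\tau^{3m/4})=o(\tau^2)$, so again $\mathcal D_\tau(f)=o(\tau^2)$. ∎

### 4.3 Proof of the result of Section 3

**Proof of Theorem 3.** If $\partial_\theta\overline V\equiv0$, then $S$ is invariant under simultaneous rotation of $x$ and $y$. By (2), every branch conserves the momentum $p_\theta$. The chain therefore conserves $|p_\theta|$, whose level sets are null. This proves the first item.

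For the second item, it suffices to find an open orbit of full measure with no invariant family. The last paragraph of the proof of Theorem 1 then gives (3).

*Step 1: an integrable element of $\mathcal H$.* Put $\varrho_\pm=R\pm r\cos\phi$. The metric is $r^2d\phi^2+\varrho_+^2d\theta^2$, and the form $b$ associated with $\sigma$ is $-r^2d\phi^2+\varrho_+\varrho_-d\theta^2$. The potentials cancel in
$$\Theta=\overline H+\overline H\circ\hat\sigma-2H_\sigma=\frac{2p_\phi^2}{r^2}+\frac{\chi(\phi)}2p_\theta^2,\qquad\chi=\Big(\frac1{\varrho_-}-\frac1{\varrho_+}\Big)^2=\frac{4r^2\cos^2\phi}{(R^2-r^2\cos^2\phi)^2}.$$
The flow of $\Theta$ has the proper first integral $\Theta+p_\theta^2$. We can also write $\Theta=4K+\frac12\psi(\phi)p_\theta^2$, where $\psi=\chi-4\varrho_+^{-2}$ is nonconstant. Hence
$$X_K\Theta=\frac{\psi'(\phi)}{2r^2}\,p_\phi\,p_\theta^2. \tag{8}$$

The only critical values of $\chi$ are $0$ and its maximum $\chi_*$. Let $\Pi=2\Theta-\chi_*p_\theta^2$. The set $\{p_\theta\,\Theta\,\Pi\ne0\}$ is foliated by Liouville tori of $(\Theta,p_\theta)$. Near each of them we have action-angle variables $(I,\vartheta)$, with $I=\big(\frac1{2\pi}\oint p_\phi\,d\phi,\ p_\theta\big)$, and frequencies $\Omega(I)$.

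The ratio $\Omega_2/\Omega_1$ is, up to a constant factor, the advance of $\theta$ during one period of $\phi$. On each family of tori it is an analytic function of $\Theta/p_\theta^2$. It diverges at the separatrix $\Pi=0$, since trajectories then spend unbounded time near a maximum of $\chi$. Its derivative thus vanishes only on a countable set, and almost every torus is nonresonant. By homogeneity, $D\Omega(I)I=\Omega(I)$. On almost every torus, the range of $D\Omega$ therefore contains both $\Omega$ and a vector not parallel to $\Omega$, so $D\Omega$ is invertible.

*Step 2: the flow of $\overline H$ moves both actions.* Let $G=X_{\overline H}I=-\partial_\vartheta\overline H$. We claim that there is $\ell\ge0$ such that the two components of $G$ are linearly independent functions on every Liouville torus with $|p_\theta|\ne\ell$. It is equivalent to prove this for $X_{\overline H}p_\theta$ and $X_{\overline H}\Theta$.

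The first function is $-\partial_\theta\overline V$. It has zero mean in $\theta$. It does not vanish identically on the Liouville torus, because $\overline V$ is analytic and the torus projects onto a set with nonempty interior. By (8), the mean in $\theta$ of the second function is
$$\frac{p_\phi}{r^2}\,\frac{d}{d\phi}\Big(\tfrac12p_\theta^2\,\psi-4\langle\overline V\rangle_\theta\Big).$$
The functions in parentheses are analytic and $\psi$ is nonconstant. This mean can therefore vanish identically for at most one value of $p_\theta^2$, which proves the claim.

*Step 3: an open orbit with no invariant family.* Take $z$ on a nonresonant torus with $D\Omega$ invertible and $|p_\theta|\ne\ell$. Suppose that $\eta=a\cdot d\vartheta+a'\cdot dI$ annihilates $\operatorname{ad}^j_{X_\Theta}X_{\overline H}(z)$ for all $j\ge1$, and transport it by the flow of $\Theta$. The function
$$t\mapsto\eta_t(X_{\overline H})=a\cdot X_{\overline H}\vartheta+\big(a'-t\,D\Omega^Ta\big)\cdot G,$$
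evaluated along the trajectory, is analytic, and all its derivatives vanish at zero. It is therefore constant.

Divide by $t$ and let $t\to\infty$. Every tail of the trajectory is dense in the torus, so $(D\Omega^Ta)\cdot G\equiv0$ there, and $a=0$ by Step 2. Then $a'\cdot G$ is constant on the torus and has zero mean, so $a'=0$. By Lemma 3, the orbit $\mathcal O$ of $z$ is open and has no invariant family.

*Step 4: this orbit has full measure.* Being open and invariant, $\mathcal O$ contains every nonresonant torus that it meets. Near a Liouville torus we thus have $\mathbf 1_{\mathcal O}=u(I)$ almost everywhere. Invariance under the flow of $\overline H$ gives $G(I,\vartheta)\cdot\nabla u(I)=0$ in the sense of distributions. By Step 2, testing against two suitable functions of $\vartheta$ gives $\nabla u=0$ wherever $|p_\theta|\neq\ell$.

Let $Z^*$ be the set of points near which $\mathbf 1_{\mathcal O}$ is not almost everywhere constant. It is closed and invariant under the flow of $\overline H$. We have just shown that it lies in the zero set of $p_\theta(p_\theta^2-\ell^2)\,\Theta\,\Pi$. By analyticity, one of these factors vanishes identically along the trajectory of each point of $Z^*$. Hence $Z^*$ is contained in the union of the analytic sets
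$$\{p_\theta\in\{0,\pm\ell\},\ \partial_\theta\overline V=0\},\qquad\{p_\phi=\cos\phi=0\},\qquad\{\Pi=X_{\overline H}\Pi=0\}.$$

The first two have dimension at most two. For the third, the equation $\Pi=0$ defines at most two lines in each cotangent plane. By (8), $X_{\overline H}\Pi$ is a nonzero cubic polynomial on each line, unless $\psi'(\phi)=0$ or $\chi(\phi)=\chi_*$. These exceptions concern finitely many values of $\phi$, so the third set also has dimension at most two.

Consequently $Z^*$ is null and does not disconnect the four-dimensional manifold $Z$. The function $\mathbf 1_{\mathcal O}$ is therefore almost everywhere constant, and $\mathcal O$ has full measure. ∎
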